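# Resource Allocation under Varying Capacity in a Single Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unsplittable flow problem on a line with bag constraints (BagUFP), $m$ jobs compete for a resource whose capacity varies over $T$ timeslots, and each job offers a bag of alternative instances. The known primal-dual algorithms process the instances in a carefully chosen order. We ask what can be achieved when the instances arrive once, in arbitrary order, and only $(m+T)\,\mathrm{polylog}\,T$ bits can be kept. When $m$ and the input numbers are polynomial in $T$, we show that the best approximation ratio is $\Theta(\log T/\log\log T)$. The algorithm is deterministic and does not need the no-bottleneck assumption. The lower bound is unconditional and holds for randomized algorithms, even with uniform capacity, unit profits and tiny demands. In the same range of parameters, and under the no-bottleneck assumption, two passes achieve ratio $O(\log\log T)$ and $O(\log^* T)$ passes achieve a constant ratio.

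## 1 Introduction

Consider a system whose supply of a resource changes with time. A job may be run in one of several ways, each with its own time interval, resource requirement and profit. The scheduler selects at most one way for each job, never exceeds the supply, and seeks the largest total profit.

These alternatives can make the input far larger than the output. A single job with a release time and a deadline may contribute an instance for almost every timeslot, yet it occupies one line of the schedule. Primal-dual algorithms seem well suited to such inputs, since a dual solution has just one number per job and one per timeslot. However, they begin by sorting the instances, and Chakaravarthy, Choudhury, Gupta, Roy and Sabharwal [10] stress that their constant ratio depends on the order chosen. This leads to our question. *How much is lost if the scheduler cannot choose the order, and has roughly enough memory for a dual solution?*

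**Streaming BagUFP - Problem Definition:** There are $T\ge4$ timeslots $1,\dots,T$ with capacities $c(t)$, and there are $m$ jobs. These data are known in advance. The *job instances* then arrive one at a time, in an order chosen by an adversary. An instance $u$ names its job and has a *span* $[s(u),e(u)]$, a demand $h(u)$ and a profit $p(u)\le P$. All these numbers are positive integers. We write $u\sim t$, and call $u$ *active* at $t$, if its span contains $t$.

After the stream ends, the algorithm must output a *feasible* set $S$ of instances from the stream. This means that $S$ has at most one instance of each job and that $\sum_{u\in S:\,u\sim t}h(u)\le c(t)$ for all $t$. The goal is to maximize the total profit $p(S)$. The *space* of an algorithm is the size of the state that it retains after each arrival. □

*Remark.* Offline, an input with $n$ instances can be compressed to $O(n)$ timeslots. This cannot be done before the stream is seen, so our bounds are stated in terms of $T$. Logarithms are to base two.

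**Special Cases of BagUFP:** The *no-bottleneck assumption* (NBA) says that no demand exceeds the minimum capacity $c_{\min}$. The *weighted job interval selection problem* (WJISP) is the case in which all demands and capacities equal one.

**Prior Work:** Offline, WJISP has a 2-approximation by the local ratio method [5]. Chakaravarthy et al. [10] obtained ratio 17 for BagUFP under NBA, and $O(\log n)$ in general. Grandoni, Ingala and Uniyal [15] improved the latter to $O(\log n/\log\log n)$ by LP rounding. This is the best published ratio that we know of; see also [2].

The streaming literature has studied intervals without bags or demands. Emek, Halldórsson and Rosén [14] showed that 2 is the best one-pass ratio for unweighted interval selection in space proportional to the output. Cabello and Pérez-Lantero [8] studied estimating the optimum, and Bakshi, Chepurko and Woodruff [4] treated weighted unit intervals. Paz and Schwartzman [16] used the local ratio method to get a one-pass $(2+\epsilon)$-approximation for weighted matching in arbitrary order. Their result covers WJISP when every span is a single timeslot. We know of no earlier streaming result for BagUFP or for general WJISP.

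In online models, logarithmic ratios for admission control go back to [3], and non-constant lower bounds persist under preemption [9]. A ratio of the form $\log/\log\log$ arises in pricing intervals for stochastic buyers [11]. Online lower bounds do not carry over to our model, because a streaming algorithm may keep many incompatible instances and decide at the end.

**Our Results:** We determine the one-pass ratio up to a constant factor, and we show that further passes help greatly.

- For every fixed $\epsilon>0$, a deterministic one-pass algorithm for general BagUFP has ratio $O(\log T/\log\log T)$. It stores the capacities and $O(m\log^{\epsilon}T\cdot\log 2P)$ instances.
- Every randomized one-pass algorithm with $(m+T)\,\mathrm{polylog}\,T$ bits has ratio $\Omega(\log T/\log\log T)$. This holds even with uniform capacity, unit profits and tiny demands.
- For WJISP, one pass with $m\,\mathrm{polylog}\,T$ bits forces ratio $\Omega(\sqrt{\log T})$.
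- Under NBA, with numbers polynomial in $T$, an algorithm storing $m\,\mathrm{polylog}\,T$ instances has ratio $O(\log\log T)$ in two passes and $O(1)$ in $O(\log^*T)$ passes.

The first result matches the offline ratio of [15] in one pass, without randomization or linear programming. We have not optimized the constants. We do not know whether the last two results are tight.

## 2 Overview

Let $\mathrm{bc}(u)$ be the minimum capacity in the span of $u$, and let the *bottleneck* $\mathrm{bt}(u)$ be the leftmost timeslot attaining it. Instances with $h(u)>\mathrm{bc}(u)$ are discarded on arrival. As in [10], $u$ is *small* if $h(u)\le \mathrm{bc}(u)/2$, and *large* otherwise. Let $\mathrm{Opt}_s$ and $\mathrm{Opt}_l$ be optimal solutions restricted to the two categories.

Suppose first that the small instances arrive in the order used in [10]: by decreasing $\mathrm{bc}$, with ties broken by increasing ending timeslot. Then the device of [16] gives ratio $9(1+\epsilon)$ in one pass. Run the forward phase of [10], but raise an instance only if its profit exceeds $1+\epsilon$ times the left side of its dual constraint. This is a run of the original algorithm on the raised instances, and $1+\epsilon$ times its dual solution is feasible for the whole input. Each raise adds at least a fifth of the slack to the dual variable of the job. Hence a job is raised $O(\epsilon^{-1}\log(2P/\epsilon))$ times, for $\epsilon\le1$.

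For arbitrary order, we pass the stream through a *filter* and run a primal-dual algorithm on the survivors. Fix an integer $\lambda\ge8$ and put
$$L=2^\lambda,\qquad R=L^{10},\qquad G=1+\frac{\log T}{\lambda}.$$
Note that $\log 2T\le LG$. The filter treats instances as interchangeable when their geometry agrees to relative precision $1/L$. This imprecision costs a factor of about $G$. The filter also keeps $R$ alternatives for each job, which costs an *additive* $R$.

**Lemma 1 (Stream-Small).** *A deterministic one-pass procedure stores $O(mR\log 2P)$ instances and finds, in polynomial time, a feasible $S$ with $p(\mathrm{Opt}_s)\le O(G+R)\,p(S)$.*

**Lemma 2 (Stream-Large).** *The same statement holds for $\mathrm{Opt}_l$.*

The filter is described in Section 3, and the lemmas are proved in Sections 4 and 5. Run both procedures and return the better solution. For $\epsilon\le1/2$, the choice $\lambda=\max\{8,\lfloor\frac{\epsilon}{10}\log\log T\rfloor\}$ gives $R=O(\log^\epsilon T)$ and proves our first theorem.

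**Theorem 1.** *For every fixed $\epsilon>0$, BagUFP has a deterministic polynomial-time one-pass algorithm with ratio $O(\log T/\log\log T)$. Besides the capacities, it stores $O(m\log^\epsilon T\cdot\log 2P)$ instances.*

Section 6 proves the lower bounds. In them, a randomized algorithm has *ratio $f$* if, on every input, it outputs a feasible $f$-approximate solution with probability at least $1/4$.

**Theorem 2.** *Let $T$ be sufficiently large, $m\ge T$ and $\Lambda\ge1$. Every randomized one-pass algorithm using $\Lambda m$ bits has ratio*
$$\Omega\!\left(\frac{\log T}{\log(\Lambda\log T)}\right).$$
*This holds even if all profits are one, all capacities equal a number $N\le m$, and all demands are at most $N/\sqrt T$.*

Taking $m=T$ and $\Lambda=\mathrm{polylog}\,T$ shows that the ratio in Theorem 1 is optimal. The hard inputs contain only small instances, so in sorted order they would admit a constant ratio.

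**Theorem 3.** *Fix $a>0$. A randomized one-pass algorithm for WJISP using $m\log^aT$ bits has ratio $\Omega(\sqrt{\log T})$ for infinitely many $T$.*

Section 7 treats several passes. Write $\log^{(0)}U=U$ and $\log^{(k)}U=\max\{1,\log\log^{(k-1)}U\}$.

**Theorem 4.** *Suppose that NBA holds or that all instances are small. Let $U$ be a known upper bound on $T$, the profits and the capacities. For every $k\ge1$, a deterministic polynomial-time algorithm makes at most $k$ passes, stores $O(m\log^3U)$ instances, and has ratio $O(\log^{(k)}U)$. The hidden constants do not depend on $k$.*

We need three tools from earlier work. For a vector $x\ge0$ indexed by instances, write $p\cdot x=\sum_up(u)x(u)$. For a job $J$, call $\sum_{u\in J}x(u)$ its *job total*.

**Lemma 3 ([10, Section 3]).** *Given a set of small instances, one can find in polynomial time a feasible $S$ with the following property. If $x\ge0$ has job totals at most one and $\sum_{u\sim t}h(u)x(u)\le c(t)$ for all $t$, then $p\cdot x\le9p(S)$.*

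Indeed, the proof in [10] constructs a feasible dual solution of value at most $9p(S)$.

Associate with $u$ the rectangle $[s(u),e(u)]\times(\mathrm{bc}(u)-h(u),\,\mathrm{bc}(u)]$. Two instances *conflict* if their rectangles intersect.

**Lemma 4 (Bonsma, Schulz and Wiese [7]).** *A conflict-free set satisfies the capacity constraints. A set of large instances that satisfies the capacity constraints can be partitioned into four conflict-free sets.*

The last tool is the two-phase algorithm for ordered graphs [1,17], analyzed against a fractional solution as in [6].

**Lemma 5.** *Consider a graph with ordered vertices and profits $p$. Let $\Gamma(u)$ consist of $u$ and its later neighbours. One can find in polynomial time an independent set $S$ such that, for all $x\ge0$,*
$$p\cdot x\le p(S)\cdot\max_u\sum_{v\in\Gamma(u)}x(v).$$

*Proof.* Going forward, set $\delta(v)=\max\{0,\ p(v)-\sum_{u\ne v:\,v\in\Gamma(u)}\delta(u)\}$. Then $p(v)\le\sum_{u:\,v\in\Gamma(u)}\delta(u)$, with equality when $\delta(v)>0$. Going backward, greedily pick an independent set $S$ among the vertices with $\delta>0$. For each such vertex $u$, the set $\Gamma(u)$ meets $S$. Hence $p(S)\ge\sum_u\delta(u)$, while $p\cdot x\le\sum_u\delta(u)\sum_{v\in\Gamma(u)}x(v)$. □

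## 3 The Filter

In this section each instance has an abstract *type* and a *size* $w(u)\le1$ that is a power of two. Let $\lfloor z\rfloor_2$ denote the largest power of two that is at most $z$; negative exponents are allowed. The *rounded profit* of $u$ is $q(u)=\lfloor p(u)\rfloor_2$, and its *density* is $\theta(u)=q(u)/w(u)$.

### 3.1 Algorithm

An arriving instance $u$ is stored unless one of the following holds.

- **(F1)** Its job already has $R$ stored instances with rounded profit $q(u)$.
- **(F2)** The stored instances with the type and density of $u$ already have total size at least one.

Let $H$ be the final stored set. By (F1), $|H|\le mR\log 2P$.

### 3.2 Analysis

For a vector $x$ and a type $\tau$, put $x[\tau]=\sum_{u\in\tau}w(u)x(u)$. The next lemma extracts two fractional selections from $H$. The first imitates the geometry of a given solution. The second may be more congested, but its profit is needed only after division by $R$.

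**Lemma 6.** *Let $O$ be a set of instances of distinct jobs, with $w(O\cap\tau)\le8$ for every type $\tau$. There are vectors $x,y\ge0$ on $H$, with job totals at most $R$, such that $x[\tau]\le w(O\cap\tau)$ and $y[\tau]\le1$ for all $\tau$, and*
$$p(O)\le48\,p\cdot x+\frac{36}{R}\,p\cdot y.$$

Thus, to prove $p(O)\le O(G+R)\,p(S)$, it suffices to show that
$$p\cdot x\le O(G+R)\,p(S)\qquad\text{and}\qquad p\cdot y\le O(GR)\,p(S).\tag{1}$$

The proof uses a standard property of geometric weight classes (compare [13]).

**Lemma 7 (Trimming).** *Consider items with values and sizes, where every ratio of value to size is a power of two. Suppose that a fractional selection uses total size at most $B$ from each ratio. Then it can be decreased to total size at most $B$ while keeping a third of its value.*

*Proof.* If the total size exceeds $B$, keep the $B$ units of highest ratio, and let $\theta$ be the lowest ratio kept. The value kept is at least $B\theta$. The value lost is at most $B(\theta+\theta/2+\cdots)=2B\theta$. □

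*Proof of Lemma 6.* By (F1), any vector in $[0,1]^H$ can be trimmed within each job, using unit sizes and values $q$, so that its job totals are at most $R$.

Let $O_1$ be the members of $O$ rejected by (F1). They belong to distinct jobs, so $q(H)\ge R\,q(O_1)$. By (F2), the stored instances of a given type and density have total size less than two. Start with the value $1/2$ on all of $H$. Trim within each type to size one, and then trim within each job. The resulting vector $y$ has $q\cdot y\ge q(H)/18\ge R\,q(O_1)/18$.

Let $O_2=O\setminus O_1$, and let $g$ be the set of all instances of some type and density. We claim that $w(H\cap g)\ge w(O_2\cap g)/8$. This is clear if all of $O_2\cap g$ was stored. Otherwise (F2) applied, and $w(H\cap g)\ge1$.

For each $g$, take a fractional subset of $H\cap g$ of size exactly $w(O_2\cap g)/8$. Together these subsets have rounded profit $q(O_2)/8$. Trimming within each job gives a vector $x$ with $q\cdot x\ge q(O_2)/24$. The lemma follows from $q\le p\le2q$. □

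## 4 Small Job Instances

This section proves Lemma 1. All instances considered here are small.

### 4.1 Algorithm

Put $b(u)=\lfloor\mathrm{bc}(u)\rfloor_2$ and $\rho(u)=\lfloor e(u)-s(u)+1\rfloor_2$. The size $w(u)$ is $h(u)/b(u)$ rounded up to a power of two. It is at most one because $u$ is small. The type of $u$ is
$$\big(\,b(u),\ \rho(u),\ \lfloor Ls(u)/\rho(u)\rfloor,\ \lfloor Le(u)/\rho(u)\rfloor\,\big).$$
We run the filter and apply Lemma 3 to $H$, obtaining $S$.

### 4.2 Analysis

**Lemma 8.** *In a feasible solution, the small instances with $b(u)=b$ that are active at a timeslot $t$ have total size at most $8$.*

*Proof.* Among the bottlenecks of these instances, take the nearest one at or before $t$ and the nearest one after $t$, where they exist. Every one of the instances is active at one of these two timeslots, and both have capacity less than $2b$. The total demand is therefore at most $4b$, and $w\le2h/b$. □

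Within a type, the starting timeslots differ by less than $\rho$ and every span has at least $\rho$ timeslots. So all instances of a type are active at a common timeslot. By Lemma 8, we may apply Lemma 6 to $O=\mathrm{Opt}_s$. We bound the demand that $x$ and $y$ place on a timeslot $t$. Only values $b\le c(t)$ contribute, and these values sum to at most $2c(t)$.

**The vector $x$.** Fix $b$. Let $Q$ be the set of $v\in O$ with $b(v)=b$ whose type contains an instance active at $t$. The contribution of $b$ to $\sum_{u\sim t}h(u)x(u)$ is at most $b\cdot w(Q)$.

Suppose that $v\in Q$ starts at $t+d$ with $d\ge1$. Then $d<\rho(v)/L$, so the span of $v$ contains $[t+d,t+Ld]$. In particular it contains $t+L^i$ for some integer $i\ge0$ with $L^i\le T$. The case in which $v$ ends before $t$ is symmetric. So every member of $Q$ is active at one of the at most $2G+1$ timeslots $t$ and $t\pm L^i$. Lemma 8 gives $w(Q)\le8(2G+1)$, and therefore
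$$\sum_{u\sim t}h(u)x(u)\le16(2G+1)\,c(t).$$

**The vector $y$.** For fixed $b$ and $\rho$, at most $(2L+1)^2$ types contain an instance active at $t$. Each contributes demand at most $b$. Hence
$$\sum_{u\sim t}h(u)y(u)\le2(2L+1)^2\log(2T)\,c(t)=O(GR)\,c(t).$$

Both vectors have job totals at most $R$. So $x/O(G+R)$ and $y/O(GR)$ satisfy the constraints of Lemma 3. This gives (1) and proves Lemma 1.

## 5 Large Job Instances

This section proves Lemma 2. Whether two large instances conflict can depend on the exact values of their demands, so we cannot afford to round demands. Instead we express conflicts entirely through distances along the time axis, and round those.

### 5.1 Algorithm

The *shadow* $[s'(u),e'(u)]$ of $u$ is the maximal interval of timeslots around $\mathrm{bt}(u)$ on which the capacity exceeds $\mathrm{bc}(u)-h(u)$. It contains the span. Define four *arms*:
$$a^-(u)=\mathrm{bt}(u)-s(u)+\tfrac12,\qquad a^+(u)=e(u)-\mathrm{bt}(u)+\tfrac12,$$
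$$A^-(u)=\mathrm{bt}(u)-s'(u)+\tfrac12,\qquad A^+(u)=e'(u)-\mathrm{bt}(u)+\tfrac12.$$
The *radius* of $u$ is
$$\rho(u)=\big\lfloor\min\{A^-(u),\ A^+(u),\ \max\{a^-(u),a^+(u)\}\}\big\rfloor_2\ \in[\tfrac12,T].$$

The *kind* of $u$ records, for each arm, which of the ranges
$$(0,\rho),\qquad[\rho,2\rho),\qquad[2\rho,L\rho),\qquad[L\rho,\infty)$$
contains it, where $\rho=\rho(u)$. There are at most $256$ kinds. An arm in the last range is *long*.

The type of $u$ consists of its kind, its radius, the integer $\lfloor L\,\mathrm{bt}(u)/\rho\rfloor$, and the integer $\lfloor Lz/\rho\rfloor$ for every arm $z$ that is not long. Thus, within a type, the bottlenecks and the non-long arms differ by less than $\rho/L$. The lengths of long arms are ignored. All sizes are one.

We run a separate filter for each kind. At the end, we order its stored instances by increasing radius, and join two of them if they conflict or belong to the same job. Lemma 5 gives an independent set, which is feasible by Lemma 4. The output $S$ is the best of these sets.

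### 5.2 Analysis

**Lemma 9.** *Let $d=\mathrm{bt}(v)-\mathrm{bt}(u)\ge0$. Then $u$ and $v$ conflict if and only if*
$$a^+(u)+a^-(v)>d,\qquad A^+(u)>d,\qquad A^-(v)>d.\tag{2}$$

*Proof.* The first inequality says that the spans meet, so assume that they do. Their union is then an interval with minimum capacity $\min\{\mathrm{bc}(u),\mathrm{bc}(v)\}$. The rectangles intersect exactly when this minimum exceeds both $\mathrm{bc}(u)-h(u)$ and $\mathrm{bc}(v)-h(v)$. In that case the union lies in both shadows, which gives the last two inequalities. Conversely, those inequalities place each bottleneck in the shadow of the other instance. This gives $\mathrm{bc}(v)>\mathrm{bc}(u)-h(u)$ and $\mathrm{bc}(u)>\mathrm{bc}(v)-h(v)$. □

**Lemma 10.** *Let $u$ and $v$ have the same kind, and let $d=|\mathrm{bt}(u)-\mathrm{bt}(v)|$.*

*(a) If they conflict, then $d<4\max\{\rho(u),\rho(v)\}$.*

*(b) If $d<\min\{\rho(u),\rho(v)\}$, then they conflict.*

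*Proof.* By the definition of the radius, one of three statements holds throughout the kind: $A^-<2\rho$, or $A^+<2\rho$, or both $a^-,a^+<2\rho$. Each of them, combined with (2), gives (a). Also, both $A^-,A^+\ge\rho$, and either $a^-\ge\rho$ throughout the kind or $a^+\ge\rho$ throughout the kind. This gives (b). □

By Lemma 4, $\mathrm{Opt}_l$ has a conflict-free subset $O$, all of one kind, with $p(O)\ge p(\mathrm{Opt}_l)/1024$. From now on we consider only this kind and its filter. By Lemma 10(b), $O$ has at most one member of each type. Let $x$ and $y$ be the vectors given by Lemma 6. The main step is to show that replacing members of $O$ by instances of the same type creates few conflicts.

**Lemma 11.** *Let $u$ be any instance of the kind. Let $Q$ be the set of $v\in O$ such that $\rho(v)\ge\rho(u)$ and some instance $v'$ of the type of $v$ conflicts with $u$. Then $|Q|\le20\lambda+O(G)$.*

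We first finish the proof of Lemma 2. Fix a stored instance $u$. The instances of its job contribute at most $R$ to the sum of $x$ over $\Gamma(u)$, and likewise for $y$.

The other members of $\Gamma(u)$ contribute at most $|Q|$ to the sum of $x$. This is because $x[\tau]\le1$ for the types occurring in $O$, and $x[\tau]=0$ for all other types. The whole sum is therefore $O(G+R)$.

For $y$, we count the types of the members of $\Gamma(u)$ that conflict with $u$. For each radius, Lemma 10(a) leaves at most $8L+1$ choices for the rounded bottleneck, and each arm has at most $L^2$ choices. Thus there are $O(L^9\log 2T)=O(GR)$ types, each with $y[\tau]\le1$. Lemma 5 now gives (1), and Lemma 2 follows.

*Proof of Lemma 11.* For $v\in Q$, put $d(v)=\mathrm{bt}(v)-\mathrm{bt}(u)$. Lemma 10(a), applied to $u$ and $v'$, gives $|d(v)|<5\rho(v)$. By Lemma 10(b), members of $O$ with the same radius $\rho$ have bottlenecks at least $\rho$ apart. So $Q$ has at most ten members of each radius, and at most $20\lambda$ members have radius below $L^2\rho(u)$.

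Discard those members. For each remaining $v$,
$$\text{every arm of $u$ that is not long is less than }\rho(v)/L.\tag{3}$$
Call $v$ *right* if $d(v)\ge\rho(v)/\sqrt L$, *left* if $d(v)\le-\rho(v)/\sqrt L$, and *central* otherwise.

We show that two members of one group conflict whenever their radii are within a factor $L^{1/4}$. Since $O$ is conflict-free, each group then has at most $1+4\log(2T)/\lambda=O(G)$ members. Recall that $L^{1/4}\ge4$.

For two such central members, both bottlenecks lie within a quarter of the smaller radius of $\mathrm{bt}(u)$. They conflict by Lemma 10(b).

By symmetry, it remains to treat the right group. Let $v$ belong to it, and write $\rho=\rho(v)$ and $d'=\mathrm{bt}(v')-\mathrm{bt}(u)$. Then $d'>d(v)-\rho/L\ge\rho/L$. Each arm of $v$ either is long, and so exceeds $d(v)$, or is within $\rho/L$ of the same arm of $v'$. Applying (2) to $u$ and $v'$, and using (3), we obtain three facts.

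1. The arm $A^+$ is long in this kind, because $A^+(u)>d'>\rho/L$.
2. $A^-(v)>d(v)-2\rho/L$.
3. Either $a^+$ is long in this kind, or $a^-(v)>d(v)-3\rho/L$.

Now take right members $v_1,v_2$ with radii within a factor $L^{1/4}$ and with $d=d(v_2)-d(v_1)\ge0$. We have $d<5\rho(v_2)<L\rho(v_1)$, so every long arm of $v_1$ exceeds $d$. Moreover,
$$d(v_1)\ge\rho(v_1)/\sqrt L\ge4\rho(v_2)/L,\qquad\text{so}\qquad d\le d(v_2)-4\rho(v_2)/L.$$
Fact 1 gives $A^+(v_1)>d$. Fact 2 gives $A^-(v_2)>d$. Fact 3 gives $a^+(v_1)>d$ or $a^-(v_2)>d$. By Lemma 9, $v_1$ and $v_2$ conflict. □

## 6 Lower Bounds

The basic gadget is a stack of shifted intervals, one of which is later flanked on both sides. It comes from the constant-factor lower bounds for unweighted interval selection [14,8]; chains of such hidden choices appear in [12]. We recurse in both flanks and double the demands at each step. Every level then offers the same profit, and a wrongly shifted interval obstructs half of everything below it.

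### 6.1 Construction

Put
$$K=\lceil40\Lambda\log^3T\rceil,\qquad D=\left\lfloor\frac{\log T}{\log(2K+1)}\right\rfloor.$$
We show that the ratio is at least $D/12$. This proves Theorem 2, since every ratio is at least one. We may assume $D\ge1$.

Let $N$ be the largest multiple of $2^D$ with $DN\le m$. Since $2^D\le T^{1/6}$ and $T$ is large, $N\ge m/(2D)$. All capacities equal $N$.

**Windows.** A *window* of level $i$ is an interval of $(2K+1)^{D-i}$ timeslots. There is one window of level $0$. A window of level $i<D$ is divided into equal blocks numbered $0,\dots,2K$. For $1\le j\le K$, its *$j$th option* is the interval formed by blocks $j,\dots,j+K-1$.

Choose $\sigma_0,\dots,\sigma_{D-1}$ independently and uniformly from $\{1,\dots,K\}$. In each window of level $i$, option $\sigma_i$ is *special*. The two blocks adjacent to it, numbered $\sigma_i-1$ and $\sigma_i+K$, are the *children* of the window, and they become windows of level $i+1$.

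The special option avoids both children. An option $j<\sigma_i$ contains the left child, and an option $j>\sigma_i$ contains the right child. The $2^D$ windows of level $D$ are single timeslots, which we call *leaves*.

**Jobs.** Each window of level $i<D$ owns $N/2^i$ jobs, so each level has $N$ jobs. Any remaining jobs receive no instances. For each job and each option of its window, an independent fair coin decides whether the job has an instance with that span. The instance has demand $2^i\le N/\sqrt T$ and profit one. The levels are streamed in the order $0,1,\dots,D-1$, each in a fixed order of jobs and options.

### 6.2 Analysis

An instance is *special* if its span is the special option of its window. The special options of different windows are disjoint, and the jobs of one window have total demand $N$. So the special instances together form a feasible solution. By Hoeffding's inequality, the optimum is at least $DN/4$ except with probability $e^{-DN/8}$.

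**Lemma 12.** *A feasible solution has at most $2N$ instances that are not special.*

*Proof.* Such an instance of level $i$ contains a child of its window, and hence $2^{D-i-1}$ leaves. It uses $2^i$ units of capacity at each of them, which is $2^{D-1}$ in total. The leaves have total capacity $2^DN$. □

A good solution must therefore contain many special instances. However, the algorithm learns which option is special only after the level has gone by. Let $N_i$ be the number of jobs of level $i$; here $N_i=N$. Let $E_i$ be the event that the output is a subset of the stream and has at least $N_i/D$ special instances of level $i$.

**Lemma 13.** *If the algorithm uses $B$ bits, then $\Pr[E_i]\le D(1+B/K)/N_i$.*

*Proof.* Let $X$ be the $N_i\times K$ matrix of coins of level $i$, with columns $X^1,\dots,X^K$. Let $Y$ consist of the random bits of the algorithm and all random choices of the earlier levels. Let $M$ be the state of the algorithm after level $i$, which is a function of $(X,Y)$. Let $Z$ consist of $Y$, $M$, $\sigma_i$ and all random choices of the later levels. The output is a function of $Z$.

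The index $\sigma_i$ and the later choices are independent of $(X,Y,M)$, and $X$ is independent of $Y$. Writing $\mathsf H$ for entropy, we get
$$\mathsf H(X^{\sigma_i}\mid Z)=\frac1K\sum_{j=1}^K\mathsf H(X^j\mid Y,M)\ \ge\ \frac{\mathsf H(X\mid Y,M)}{K}\ \ge\ N_i-\frac BK.$$
On the other hand, given $Z$ and the occurrence of $E_i$, at least $N_i/D$ entries of $X^{\sigma_i}$ are known. Revealing whether $E_i$ occurs costs at most one bit, so
$$\mathsf H(X^{\sigma_i}\mid Z)\le1+N_i-\Pr[E_i]\,N_i/D.$$
Comparing the two bounds proves the lemma. □

With $B=\Lambda m\le2\Lambda DN$, we obtain
$$\sum_i\Pr[E_i]\le\frac{D^2}N+\frac{2\Lambda D^3}K\le\frac1{20}+o(1).$$
The algorithm succeeds with probability at least $1/4$. So there is an outcome in which it succeeds, no $E_i$ occurs, and the optimum is at least $DN/4$. In this outcome its profit is at most $2N+N$. The ratio is thus at least $D/12$, which proves Theorem 2.

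*Proof of Theorem 3.* Let $D$ be large, and put $K=4^D$ and $N=D^3$. Place $N$ windows of level $0$ side by side. Then $T=N(2K+1)^D$ and $\log T=\Theta(D^2)$. Construct the windows and coins as before, with unit demands and capacities. Each window of level $i<D$ now owns one job, whose instances have profit $2^{D-i}$. Thus $N_i=2^iN$ and $m<2^DN$, and the jobs of each level have total profit $W=2^DN$.

Except with probability $De^{-N/8}$, at least a quarter of the jobs of every level have a special instance. The optimum is then at least $DW/4$. An instance that is not special has profit twice the number of leaves in its span. There are $W$ leaves, so such instances contribute at most $2W$ to any feasible solution.

For $B=m\log^aT$, Lemma 13 gives $\sum_i\Pr[E_i]\le1/D+2^{-D}D^2\log^aT=o(1)$. If the algorithm succeeds and no $E_i$ occurs, its special instances contribute at most $W$. The ratio is again at least $D/12=\Omega(\sqrt{\log T})$. □

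## 7 Multiple Passes

This section proves Theorem 4. Each pass receives prices that cover the remaining instances but may be far too expensive. It measures the spans by these prices and produces a much cheaper cover.

### 7.1 Algorithm

Make one copy of the time line for each value of $b(u)$, and one more for the large instances. A *point* is a timeslot on one of these copies. Let $I(u)$ be the span of $u$ on its own copy. Small instances have the sizes of Section 4, and large instances have size one. The *load* of a vector $x$ at a point $z$ is $\sum_{u:\,z\in I(u)}w(u)x(u)$. The load of a set is that of its indicator vector.

**Parameters.** Put $n_1=\lceil4\log U\rceil+2$ and $n_{i+1}=\lceil\log(49n_i^2)\rceil$. The last pass $\ell$ is the first index with $\ell=k$ or $n_\ell<64$. Set $R_i=n_i^2$ for $i<\ell$, and $R_\ell=n_\ell$.

For $i<\ell$ we have $n_{i+1}\le n_i/2$, so $\sum_{i\le\ell}n_i/R_i\le2$. Also $n_{i+1}\le2\log n_i+7$. Induction then gives $n_i\le C\log^{(i)}U$ for an absolute constant $C$, and so $n_\ell=O(\log^{(k)}U)$.

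**Accounts and prices.** We keep an *account* for each pair consisting of a job and a rounded profit. An instance is *closed* once its account has been charged a total of at least one. Accounts are not reset between passes.

Pass $i$ uses a price $\mu_i(z)>0$ for each point $z$. We write $\mu_i(I)$ for the total price of a set $I$, and $|\mu_i|$ for the total price of all points. Initially $\mu_1(z)=U^2$. We maintain the following invariant at the start of pass $i$:
$$\mu_i(I(u))\ge\theta(u)\quad\text{for every $u$ that is neither stored nor closed.}\tag{4}$$
It holds for $i=1$, since all densities lie in $[1,U^2]$.

**Pass $i$.** Skip any instance that is stored or closed. For any other instance $u$, compute its *class*
$$r=\big\lfloor\log\big(\mu_i(I(u))/\theta(u)\big)\big\rfloor\ge0.$$
Let $H_{i,r}$ be the set of instances stored so far in this pass with class $r$. A point is *$r$-full* if the load of $H_{i,r}$ there is at least one. Skip $u$ if $r\ge n_i$, or if the $r$-full points carry at least half of $\mu_i(I(u))$. Otherwise store $u$ and charge $1/R_i$ to its account.

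After the pass, set
$$\mu_{i+1}(z)=\mu_i(z)\Big(2^{-n_i}+\sum_{r:\ z\text{ is }r\text{-full}}2^{1-r}\Big).$$
Either reason for skipping $u$ implies $\mu_{i+1}(I(u))\ge\theta(u)$. So (4) is preserved, including for $i=\ell+1$.

Each account receives at most $\max_iR_i=O(\log^2U)$ charges. Hence $O(m\log^3U)$ instances are stored. The prices can be recomputed from these instances, labelled with their passes and classes.

**Output.** Apply Lemma 3 to the stored small instances. Order the stored large instances by ending timeslot, join two of them if they overlap in time or share a job, and apply Lemma 5. Return the better solution $S$.

### 7.2 Analysis

Let $V$ be the maximum of $q\cdot x$ over vectors $x\ge0$ on the stored instances whose loads and job totals are at most one. For such a vector, half of its small part satisfies the constraints of Lemma 3. Its large part sums to at most two on each $\Gamma(u)$, because a later neighbour of $u$ shares its job or is active at $e(u)$. Hence $V\le20\,p(S)$.

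Every feasible solution has load at most $8$ at every point. For small instances, this is Lemma 8. Under NBA, a large instance has demand above $c_{\min}/2$ and bottleneck capacity below $2c_{\min}$. So at most three large instances of the solution are active at any such bottleneck, and the argument of Lemma 8 bounds their load by six.

Let $f_{i,r}(z)$ be the final load of $H_{i,r}$ at $z$, and put
$$F_{i,r}=2^{-r}\sum_z\mu_i(z)\min\{f_{i,r}(z),1\}.$$

**Lemma 14.** *We have $q(H_{i,r})\le4F_{i,r}$ for all $i$ and $r$. Moreover, $\sum_{i,r}F_{i,r}/R_i\le24V$.*

*Proof.* Every $u\in H_{i,r}$ satisfies
$$2^{-r-1}w(u)\,\mu_i(I(u))\le q(u)\le2^{-r}w(u)\,\mu_i(I(u)).\tag{5}$$
When $u$ was stored, at least half of $\mu_i(I(u))$ lay on points that were not $r$-full. The members of $H_{i,r}$ that contain a point $z$ and arrived while $z$ was not $r$-full have total size at most $2\min\{f_{i,r}(z),1\}$. Summing the upper bound in (5) proves the first claim.

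Choose $x_{i,r}\in[0,1]^{H_{i,r}}$ of minimum sum, subject to its load being at least $\min\{f_{i,r},1\}$ everywhere. By minimality, every instance in its support contains a point where this constraint is tight. The load at a tight point is at most one. Every supported instance containing a point $z$ also contains the nearest tight point on one side of $z$, possibly $z$ itself. So $x_{i,r}$ has load at most two everywhere. By (5), $q\cdot x_{i,r}\ge F_{i,r}/2$.

The vector $\sum_{i,r}x_{i,r}/R_i$ has loads at most $2\sum_in_i/R_i\le4$, and its sum over each account is at most two. Trim it within each job by Lemma 7, and divide it by four. The result is admissible in the definition of $V$, and its value is at least $\frac1{24}\sum_{i,r}F_{i,r}/R_i$. □

There are at most $2U^2$ points, so $|\mu_1|<2^{n_1}$. In particular the first instance of the stream is stored, which gives $V\ge1$ and $|\mu_1|\le2^{n_1}V$. If $|\mu_i|\le2^{n_i}V$, then Lemma 14 gives
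$$|\mu_{i+1}|\le2^{-n_i}|\mu_i|+2\sum_rF_{i,r}\le49R_iV.$$
For $i<\ell$, the right side is at most $2^{n_{i+1}}V$. By induction, $|\mu_{\ell+1}|\le49n_\ell V$.

Finally, divide an optimal solution into three parts.

- Its stored members have total rounded profit at most $8V$, by the load bound.
- Its other closed members have distinct accounts, each charged at least one. Their total rounded profit is at most $\sum_{i,r}q(H_{i,r})/R_i\le96V$.
- Each remaining member satisfies $q(u)\le w(u)\,\mu_{\ell+1}(I(u))$, by (4). Together they contribute at most $8|\mu_{\ell+1}|\le392\,n_\ell V$.

The optimum is therefore $O(n_\ell)\,V=O(\log^{(k)}U)\,p(S)$. This proves Theorem 4.
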